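\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[comma]{natbib}

\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Wi}{\mathbb{W}}
\newcommand{\Ent}{\mathcal{H}}
\newcommand{\Err}{\mathcal{E}}
\DeclareMathOperator{\sgn}{sgn}

\title{Optimal strong error bounds for the diffusion approximation of Hawkes processes with Erlang kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two populations of Hawkes processes, of total size $N$ and in cyclic mean-field interaction through Erlang kernels, are described by a piecewise deterministic Markov process (PDMP). \citet{CMT} coupled it with its diffusion approximation with a uniform error of order $\log N/N$. We determine how far this bound can be improved, on a fixed time interval and for positive, bounded, Lipschitz spiking rates. First, the membrane potential of a population with memory order $\eta\geq1$ is coupled with a uniform error of order $N^{-1-\eta/2}$ in probability. Second, this rate is shown to be optimal over all couplings, with no logarithmic gap. Third, the optimal error in expectation for the pair of potentials is shown to be of order $1/N$, whatever the memory orders. Finally, for the coordinates of the PDMP that jump, the rate $\log N/N$ cannot be improved.
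\end{abstract}

\textbf{Keywords:} Hawkes processes, Erlang kernels, diffusion approximation, optimal coupling, lower bounds, relative entropy

\textbf{Classification:} 60F17, 60G55, 60J25, 60J60

\section*{Introduction}

Large networks of spiking neurons are often modelled by Hawkes processes in mean-field interaction. When the memory kernels are of Erlang type, the network is summarized by a finite-dimensional PDMP, the Markovian cascade of \citet{DL}. Each population contributes a chain of $\eta+1$ variables. The spikes enter at one end of the chain and are integrated $\eta$ times before they reach the other end, which is the membrane potential. The potential is the quantity of interest, and the other variables serve to make the model Markovian.

Replacing the spikes by a drift and a Brownian noise gives a diffusion that is much cheaper to simulate. \citet{DL} bounded the weak error of this approximation by $O(N^{-2})$ for smooth rates. \citet{CMT} proved a strong error bound of order $\log N/N$, by the method of \citet{Kurtz}, which rests on the coupling of \citet{KMT}. Their bound is the same for all the variables of the chain and does not improve with $\eta$. Related strong approximations concern long time intervals near a stable equilibrium \citep{Prodhomme}, the diffusive scaling \citep{ELL} and nearly unstable Hawkes processes \citep{CMR}. To our knowledge, $\log N/N$ has remained the best rate available for the potentials, and no lower bound was known for this model.

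One expects the integrations to remove the logarithm. One might also expect $1/N$, the effect of a single spike, to be a barrier. We show that it is a barrier in expectation only. In probability, every integration gains a factor $N^{-1/2}$, and the optimal rate for the potential is $N^{-1-\eta/2}$. For the memory orders $3$ and $2$ used in the experiments of \citet{CMT}, the rates are $N^{-5/2}$ and $N^{-2}$.

The exponent has the following explanation. A time cell of length $\Delta$ contains about $N\Delta$ spikes, whose count has skewness $(N\Delta)^{-1/2}$. Summed over $1/\Delta$ cells, the evidence against Gaussian noise is of order $1/(N\Delta^2)$. On time scales above $N^{-1/2}$ the two noises are thus nearly indistinguishable, and they can be made to agree. Below this scale they have to differ by about one spike per cell. Integrating such a discrepancy $\eta$ times over a cell of length $N^{-1/2}$ gives $N^{-1}N^{-\eta/2}$.

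The proof has three main steps. First, a Poisson process on $[0,m]$ is coupled with a path whose law has entropy $O(1/m)$ relative to the Wiener measure, in such a way that the integrated error carries no logarithm. Second, these local couplings are concatenated. The error left by each cell is cancelled during the next one by a small drift, using the controllability of the cascade. Third, a cubic test statistic, computed from a single coordinate, shows that nothing better is possible.

Several ingredients come from earlier work. The dyadic quantile construction is that of \citet{KMT}, and \citet{Koltchinskii} showed through Haar expansions that its error is smaller on regular test functions. The closeness of Poisson and Gaussian noise on coarse scales underlies the theory of asymptotic equivalence \citep{Carter,BCLZ}, where the number $\sqrt N$ of cells already appears. \citet{KKM} couple Markov chains and diffusions by a maximal coupling on a time grid. Adding a drift and paying for it in total variation is the control-and-reimburse method of \citet{KS}, applied to numerical schemes by \citet{HT}. The role of skewness in optimal couplings is well known in dimension one \citep{Rio}, and our logarithmic lower bound is a variant of the argument of \citet{Bartfai}.

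Section \ref{sec:model} introduces the model and Section \ref{sec:results} states the results. The coupling is constructed in Section \ref{sec:upper} and the lower bounds in probability are proved in Section \ref{sec:lower}. The remaining proofs are in the Appendix.

\section{Model and notations}\label{sec:model}

\subsection{The Markovian cascade and the diffusion}

There are two populations, indexed by $k\in\{1,2\}$ modulo $2$. Their sizes satisfy $N_1+N_2=N$ and $N_k/N\to p_k>0$. We fix a horizon $T>0$, integers $\eta_k\geq1$, constants $\nu_k>0$ and signs $c_k=\pm1$, and we assume the following.
\begin{itemize}
\item[\textbf{(A)}] The spiking rates $f_k:\R\to\R$ are Lipschitz and satisfy $0<f_k\leq f_{\max}$.
\end{itemize}
This is the assumption of \citet{CMT} without monotonicity.

Let $\kappa=\eta_1+\eta_2+2$. The coordinates of $x\in\R^\kappa$ are written $x^{k,j}$, with $1\leq j\leq\eta_k+1$. The matrix $A$ is given by $(Ax)^{k,j}=-\nu_kx^{k,j}+x^{k,j+1}$, where $x^{k,\eta_k+2}=0$. The vector $\gamma_{k+1}$ has the entry $c_k$ at position $(k,\eta_k+1)$ and zeros elsewhere. The Markovian cascade solves
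\begin{equation}\label{eq:pdmp}
d\bar X_t=A\bar X_t\,dt+\sum_k\frac{\gamma_k}{N_k}\,dZ^k_t,\qquad \bar X_0=x_0\in\R^\kappa,
\end{equation}
where the total spike count $Z^k$ of population $k$ has intensity $N_kf_k(\bar X^{k,1}_t)$. The coordinates $\bar X^{k,1}$ are the membrane potentials. The diffusion approximation starts from $Y_0=x_0$ and solves
\begin{equation}\label{eq:sde}
dY_t=AY_t\,dt+\sum_k\frac{\gamma_k}{N_k}\,dS^k_t,\qquad
dS^k_t=N_kf_k(Y^{k,1}_t)\,dt+\sqrt{N_kf_k(Y^{k,1}_t)}\,dW^k_t,
\end{equation}
where $S^k_0=0$ and $W$ is a two-dimensional Brownian motion.

We call $r=\eta_k+1-j$ the \emph{depth} of the coordinate $(k,j)$, and $r$ always has this meaning. The coordinates that jump have depth $0$, and the potentials have depth $\eta_k$. With $h_{k,r}(t)=c_ke^{-\nu_kt}t^r/r!$, variation of constants gives
\begin{equation}\label{eq:conv}
\bar X^{k,j}_t-Y^{k,j}_t=\frac1{N_{k+1}}\int_0^th_{k,r}(t-s)\,d(Z^{k+1}-S^{k+1})_s .
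\end{equation}
Conversely, for $\psi\in C_c^\infty(0,T)$, integrating by parts $r+1$ times gives
\begin{equation}\label{eq:deconv}
\int\psi\,d(Z^{k+1}-S^{k+1})=c_kN_{k+1}\int(\bar X^{k,j}_t-Y^{k,j}_t)\,(\nu_k-\partial_t)^{r+1}\psi(t)\,dt .
\end{equation}

\subsection{Notations and standard estimates}

The constants $c,C>0$ may depend on the model, on $x_0$ and on $T$, but not on $N$. We write $|\cdot|$ for the sup norm on $\R^\kappa$ and $\Phi$ for the standard normal distribution function. The flow of the limit equation $\dot x=Ax+\sum_k\gamma_kf_k(x^{k,1})$ is denoted by $\varphi_t$, and $U_t=\varphi_t(x_0)$.

\begin{lemma}\label{lem:flow}
Grant assumption (A) and let $X$ be $\bar X$ or $Y$. For $p\geq2$ and $0\leq s<t\leq T$ with $t-s\geq1/N$,
\[
\Big\|\sup_{s\leq u\leq t}|X_u-\varphi_{u-s}(X_s)|\Big\|_{L^p}\leq C_p\sqrt{(t-s)/N}.
\]
In particular, all moments of $\sup_{t\leq T}|X_t|$ are bounded in $N$.
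\end{lemma}
\begin{proof}
On $[s,t]$, the martingale part of $X$ has predictable bracket at most $C(t-s)/N$ and jumps at most $C/N$. Apply the Burkholder--Rosenthal inequality and Gr\"onwall's lemma.
\end{proof}

Outside an event of probability $Ce^{-cN}$, the processes $Z^k/N_k$ and $|S^k|/N_k$ stay below $Tf_{\max}+1$ on $[0,T]$. Then $|\bar X|$ and $|Y|$ stay below a constant $R$, which depends on the rates only through $f_{\max}$. Making $f_k$ constant on each side of $[-R,R]$ therefore changes the processes only on an event of exponentially small probability. By the moment bounds and the gluing of couplings, this affects none of our statements. Hence we assume in all proofs that $f_k\geq f_{\min}>0$.

We write $\Ent(V\,|\,\mu)$ for the entropy of the law of $V$ relative to $\mu$, and $\Wi$ for the Wiener measure on the interval at hand. Relative entropy does not increase under measurable maps. We also use three other standard facts.
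\begin{itemize}
\item[(H1)] The total variation distance between the law of $V$ and $\mu$ is at most $(1-e^{-\Ent(V|\mu)})^{1/2}$ \citep{BH}.
\item[(H2)] Suppose that, given a $\sigma$-field for which $V_1,\dots,V_{i-1}$ are measurable, the conditional law of $V_i$ has entropy $H_i$ relative to $\mu_i$. Then $\Ent((V_i)_i\,|\otimes_i\mu_i)\leq\sum_i\E H_i$. This follows from the chain rule and convexity.
\item[(H3)] For a deterministic $g\in L^2$, one has $\Ent(V+\int_0^\cdot g\,|\,\Wi)\leq2\Ent(V\,|\,\Wi)+\|g\|_2^2$. Indeed, by the Cameron--Martin formula the left side equals $\Ent(V|\Wi)+\E\int g\,dV+\|g\|_2^2/2$, and the entropy inequality gives $\E\int g\,dV\leq\Ent(V|\Wi)+\|g\|^2_2/2$.
\end{itemize}

Finally, for $\tau>0$ we use the grid
\begin{equation}\label{eq:grid}
n=\lceil T\sqrt N/\tau\rceil,\qquad\Delta=T/n,\qquad t_i=i\Delta .
\end{equation}
Thus $\sqrt N\Delta\leq\tau$ and $\sqrt N\Delta\to\tau$. The constants $c,C$ never depend on $\tau$. The constants in $O(\cdot)$ and the meaning of ``$N$ large'' may depend on it.

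\section{Optimal strong error bounds}\label{sec:results}

A coupling is any construction of $\bar X$ and $Y$ on one probability space. Its error in the coordinate $(k,j)$ is
\[
\Err^{k,j}_N=\sup_{t\leq T}|\bar X^{k,j}_t-Y^{k,j}_t|.
\]
Theorem 2 of \citet{CMT} provides couplings with $\E\,\Err_N^{k,j}\leq C\log N/N$ for all $(k,j)$.

\subsection{Error in probability}

Define
\[
\epsilon_{N,0}=\frac{\log N}{N},\qquad\epsilon_{N,r}=N^{-1-r/2}\quad\text{for }r\geq1 .
\]

\begin{theorem}[Optimal rates in probability]\label{thm:rate}
Grant assumption (A).

(i) There is a sequence of couplings for which $(\Err^{k,j}_N/\epsilon_{N,r})_N$ is tight for every $(k,j)$.

(ii) For every sequence of couplings and every $(k,j)$,
\[
\lim_{x\to0}\ \liminf_{N\to\infty}\ \Prob\big(\Err^{k,j}_N>x\,\epsilon_{N,r}\big)=1 .
\]
\end{theorem}

At positive depth we can also say how the best accuracy depends on the confidence level. Let
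\[
\pi^{k,j}_N(x)=\inf\Prob\big(\Err_N^{k,j}>xN^{-1-r/2}\big),
\]
where the infimum is over all couplings.

\begin{theorem}[Minimal failure probability]\label{thm:profile}
Grant assumption (A) and let $(k,j)$ have depth $r\geq1$. There are $c,C>0$ such that, for all $x>0$,
\[
\sqrt{1-e^{-c\,x^{-2/r}}}\leq\liminf_{N\to\infty}\pi^{k,j}_N(x)\leq\limsup_{N\to\infty}\pi^{k,j}_N(x)\leq\sqrt{1-e^{-C\,x^{-2/r}}}.
\]
\end{theorem}

Theorem \ref{thm:profile} follows from Propositions \ref{prop:upper} and \ref{prop:lower}. Part (ii) of Theorem \ref{thm:rate} follows from Propositions \ref{prop:lower} and \ref{prop:log}. The coupling of Proposition \ref{prop:upper} depends on $x$, so part (i) needs a further argument, given in Appendix \ref{app:tight}.

\subsection{Error in expectation}

\begin{theorem}[Optimal rate in expectation]\label{thm:mean}
Grant assumption (A). There are $c,C>0$ such that the following holds for $N$ large.

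(i) Some coupling satisfies $\E\,\Err^{k,j}_N\leq C/N$ for all $(k,j)$ of positive depth.

(ii) Every coupling satisfies $\E\max\{\Err_N^{1,1},\Err_N^{2,1}\}\geq c/N$.
\end{theorem}

The proof is in Appendix \ref{app:mean}.

\begin{remark}
The almost sure bound of \citet{CMT} is a deterministic rate times a random factor with exponential moments. By Theorem \ref{thm:mean}, no bound of this form holds for the pair of potentials at a rate $o(1/N)$, even if the factor is only required to have bounded mean. Under the couplings of Theorem \ref{thm:rate}, the mean error comes from events of vanishing probability.
\end{remark}

\section{Construction of the coupling}\label{sec:upper}

\subsection{A Poisson process and a nearly Brownian path}

We will concatenate about $\sqrt N$ local couplings. If their errors only had exponential tails, the worst one would cost a factor $\log N$. The next lemma avoids this loss by allowing the Brownian law to be slightly wrong. It is proved in Appendix \ref{app:local}.

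\begin{lemma}[Local coupling]\label{lem:local}
There are absolute constants $C$ and $m_0$ with the following property. For every real $m\geq m_0$, one can construct on $[0,m]$ a standard Poisson process $\Pi$, a continuous process $V$ and a standard Brownian motion $B$ such that:

(i) $\Ent(V\,|\,\Wi)\leq C/m$.

(ii) With probability at least $1-Cm^{-2}$, the process $D_u=\Pi_u-u-V_u$ satisfies
\begin{equation}\label{eq:good}
|D_m|\leq C,\qquad\sup_{u\leq m}\Big|\int_0^uD_v\,dv\Big|\leq Cm,\qquad\sup_{u\leq m}|D_u|\leq C\log m .
\end{equation}

(iii) $\E\sup_{u\leq m}\big|\int_0^u(\Pi_v-v-B_v)\,dv\big|^2\leq Cm^2$.

\noindent The construction is a Borel function of $m$ and of an i.i.d.\ sequence.
\end{lemma}

\subsection{Cancelling the error of the previous cell}

For $\Delta\leq1$, we measure errors in the norm
\[
\|y\|_\Delta=N\max_{k,j}\Delta^{-r}|y^{k,j}| .
\]
The next lemma says that an error of size one in this norm can be removed within one cell by an input worth $O(1)$ spikes.

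\begin{lemma}[Control]\label{lem:control}
There is a linear map from $y\in\R^\kappa$ to pairs $(v^1,v^2)$ of continuous functions on $[0,\Delta]$, with $|v^k|\leq C\|y\|_\Delta/\Delta$, such that
\[
y_t=e^{At}y-\sum_k\frac1{N_k}\int_0^te^{A(t-s)}\gamma_kv^k_s\,ds
\]
satisfies $y_\Delta=0$ and $\|y_t\|_\Delta\leq C\|y\|_\Delta$ for $t\leq\Delta$.
\end{lemma}
\begin{proof}
Since $(e^{At}y)^{k,j}=e^{-\nu_kt}\sum_{l=0}^{r}y^{k,j+l}\,t^l/l!$, we have $\|e^{At}y\|_\Delta\leq e\|y\|_\Delta$ for $t\leq\Delta$. Take $v^{k+1}_s=\Delta^{-1}e^{\nu_k(\Delta-s)}P_k(1-s/\Delta)$, where $P_k$ is a polynomial of degree at most $\eta_k$. The condition $y_\Delta=0$ reads
\[
\int_0^1z^rP_k(z)\,dz=c_k\,r!\,N_{k+1}\Delta^{-r}(e^{A\Delta}y)^{k,j},\qquad r=0,\dots,\eta_k .
\]
The Hilbert matrix is invertible, so this determines $P_k$, with coefficients bounded by $C\|y\|_\Delta$. This gives the bound on $v^k$. The bound on $y_t$ follows because $|h_{k,r}|\leq\Delta^r$ on $[0,\Delta]$.
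\end{proof}

\begin{prop}\label{prop:upper}
Grant assumption (A). There is $C>0$ such that, for every $\tau>0$, some sequence of couplings has the following property. The inequalities
\[
\Err^{k,j}_N\leq C\tau^r\epsilon_{N,r}\quad\text{for all }(k,j)
\]
hold outside an event of probability at most $\sqrt{1-e^{-C/\tau^2}}+o(1)$.
\end{prop}

\begin{proof}
We use the grid \eqref{eq:grid} and take $N$ large.

\emph{Step 1: predicted intensities.} Let $(\check X,\check Z)$ solve \eqref{eq:pdmp}, except that on $(t_i,t_{i+1}]$ the intensity of $\check Z^k$ is $N_k\lambda^k_t$, where
\[
\lambda^k_t=f_k\big(\varphi_{t-t_i}(\check X_{t_i})^{k,1}\big).
\]
We use the likelihood formula for point processes, the inequality $a\log(a/b)-a+b\leq(a-b)^2/b$ and Lemma \ref{lem:flow}. They bound the entropy of $Z$ relative to the law of $\check Z$ by
\[
CN\sum_i\int_{t_i}^{t_{i+1}}\E|\bar X_t-\varphi_{t-t_i}(\bar X_{t_i})|^2\,dt\leq C\Delta .
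\]
So the total variation distance between the laws of $\bar X$ and $\check X$ tends to $0$.

\emph{Step 2: a nearly Brownian driving path.} The solution $(Y,S)$ of \eqref{eq:sde} is a non-anticipative Borel function of $W$, defined $\Wi$-almost everywhere. We build $\check X$ together with a path $\hat W$, cell by cell. At each stage the law of $\hat W$ is absolutely continuous with respect to $\Wi$, by the entropy bound below. We may therefore evaluate this function at $\hat W$, and we call the result $(\hat Y,\hat S)$. Put $E_t=\check X_t-\hat Y_t$.

Suppose that everything is constructed up to time $t_i$, and condition on it. Then $\lambda^k$ is a known Lipschitz function on $[t_i,t_{i+1}]$. Set
\[
\Lambda^k_t=N_k\int_{t_i}^t\lambda_s^k\,ds,\qquad m_k=\Lambda^k_{t_{i+1}}\in[cN\Delta,CN\Delta].
\]
Draw independent pairs $(\Pi^k,V^k)$ from Lemma \ref{lem:local} with $m=m_k$, and let $D^k$ be their errors. Let $C_0$ be a constant to be fixed in Step 4. If $\|E_{t_i}\|_\Delta\leq C_0$, let $v$ be the control of Lemma \ref{lem:control} for $y=E_{t_i}$, shifted to $[t_i,t_{i+1}]$. Otherwise let $v=0$. On this cell define
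\[
\check Z^k_t-\check Z^k_{t_i}=\Pi^k(\Lambda^k_t),\qquad
\hat W^k_t-\hat W^k_{t_i}=\int_{t_i}^t\frac{d[V^k(\Lambda^k_s)]+v^k_s\,ds}{\sqrt{N_k\lambda^k_s}} .
\]
The last integral is a Riemann--Stieltjes integral. The process $\check X$ so obtained has the law described in Step 1.

The increments of $\hat W^k$ are the image of $V^k+\int_0^\cdot g$, where $g(\Lambda^k_s)=v^k_s/(N_k\lambda^k_s)$, under a map that sends Wiener measure to Wiener measure. Moreover,
\[
\|g\|_2^2=\int_{t_i}^{t_{i+1}}\frac{(v^k_s)^2}{N_k\lambda^k_s}\,ds\leq\frac{CC_0^2}{N\Delta}.
\]
By Lemma \ref{lem:local}(i) and (H3), each cell has conditional entropy at most $C(1+C_0^2)/(N\Delta)$. By (H2),
\begin{equation}\label{eq:entropy}
\Ent(\hat W\,|\,\Wi)\leq\frac{C(1+C_0^2)\,n}{N\Delta}\leq\frac{C(1+C_0^2)}{\tau^2}.
\end{equation}

\emph{Step 3: the nonlinear terms.} On the cell $[t_i,t_{i+1}]$, the construction gives
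\begin{equation}\label{eq:input}
d(\check Z^k-\hat S^k)_t=d\varrho^k_t-v^k_t\,dt,\qquad\varrho^k_t=D^k(\Lambda^k_t)+b^k_t,
\end{equation}
where
\[
b^k_t=N_k\int_{t_i}^t\big(\lambda^k_s-f_k(\hat Y^{k,1}_s)\big)ds+\sqrt{N_k}\int_{t_i}^t\Big(\sqrt{\lambda^k_s}-\sqrt{f_k(\hat Y^{k,1}_s)}\Big)d\hat W^k_s .
\]
Here the integral of $\sqrt{f_k(\hat Y^{k,1})}$ is the It\^o integral of \eqref{eq:sde}, viewed as a function of the driving path and evaluated at $\hat W$.

Let $\mathcal A$ be the set of paths $W$ for which $\sup_{t\leq T}|Y_t|\leq R$ and, for all $i$, $k$ and $t\in[t_i,t_{i+1}]$,
\begin{gather*}
|W^k_t-W^k_{t_i}|\leq N^{-1/5},\qquad|Y_t-\varphi_{t-t_i}(Y_{t_i})|\leq N^{-2/3},\\
\Big|\int_{t_i}^t\Big(\sqrt{f_k(Y^{k,1}_s)}-\sqrt{f_k(Y^{k,1}_{t_i})}\Big)dW^k_s\Big|\leq N^{-2/3}.
\end{gather*}
Under $\Wi$, the suprema of these three quantities over a cell are $O(N^{-1/4})$, $O(N^{-3/4})$ and $O(N^{-3/4})$ in every $L^p$, by Lemma \ref{lem:flow} and the Burkholder--Davis--Gundy inequality. A union bound over the $O(\sqrt N)$ cells gives $\Wi(\mathcal A)\to1$.

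Assume that $\hat W\in\mathcal A$ and $\|E_{t_i}\|_\Delta\leq C_0$. We claim that $|b^k|\leq1$ on the cell. We have $|E_{t_i}|\leq C_0/N$, so $|\check X_{t_i}|\leq R+1$ and $\lambda^k$ has Lipschitz constant at most $C$. The first term of $b^k$ is at most
\[
CN\Delta\,(C_0/N+N^{-2/3})=O(N^{-1/6}).
\]
In the second term, add and subtract $\sqrt{f_k(\hat Y^{k,1}_{t_i})}$. One of the two resulting parts is $O(N^{-1/6})$ by the definition of $\mathcal A$. In the other, the integrand $\sqrt{\lambda^k_s}-\sqrt{f_k(\hat Y^{k,1}_{t_i})}$ has supremum and total variation $O(\Delta)$. Integration by parts bounds that part by $O(\sqrt N\Delta N^{-1/5})=O(N^{-1/5})$. The claim follows.

\emph{Step 4: induction over the cells.} Assume that $\hat W\in\mathcal A$ and that \eqref{eq:good} holds for all the $2n$ local couplings. We show that $\|E_{t_i}\|_\Delta\leq C_0$ for all $i$. This is true for $i=0$, since $E_0=0$. Suppose that it holds for $i$. For $t$ in the cell,
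\[
\int_{t_i}^tD^k(\Lambda^k_s)\,ds=\frac1{N_k\lambda^k_{t_i}}\int_0^{\Lambda^k_t}D^k_u\,du+\int_{t_i}^tD^k(\Lambda^k_s)\Big(1-\frac{\lambda^k_s}{\lambda^k_{t_i}}\Big)ds .
\]
The right side is bounded by $C\Delta+C\Delta^2\log N$. With $I^k_t=\int_{t_i}^t\varrho^k_s\,ds$, Step 3 then gives
\begin{equation}\label{eq:rho}
|\varrho^k_{t_{i+1}}|\leq C,\qquad|I^k_t|\leq C\Delta,\qquad|\varrho^k_t|\leq C\log N,
\end{equation}
where $C$ does not depend on $C_0$.

By \eqref{eq:input}, we have $E_t=y_{t-t_i}+F_t$, where $y$ is the controlled path of Lemma \ref{lem:control} and
\begin{align*}
N_{k+1}F^{k,j}_t&=\int_{t_i}^th_{k,r}(t-s)\,d\varrho^{k+1}_s\\
&=h_{k,r}(0)\varrho^{k+1}_t+h_{k,r}'(0)I^{k+1}_t+\int_{t_i}^th_{k,r}''(t-s)I^{k+1}_s\,ds .
\end{align*}
For $r\geq1$, one has $h_{k,r}(0)=0$ and $|h'_{k,r}(0)|+\int_0^\Delta|h''_{k,r}|\leq C\Delta^{r-1}$. Hence $|F^{k,j}_t|\leq C\Delta^r/N$. For $r=0$, one has $|F^{k,j}_t|\leq C(|\varrho^{k+1}_t|+\Delta)/N$. Since $y_\Delta=0$, \eqref{eq:rho} yields
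\[
\|E_{t_{i+1}}\|_\Delta=\|F_{t_{i+1}}\|_\Delta\leq C,
\]
with a constant that does not depend on $C_0$. We take $C_0$ equal to this constant, and the induction is complete. The same estimates, with the bound on $y_t$, give $|E^{k,j}_t|\leq C\tau^r\epsilon_{N,r}$ for all $t\leq T$ and all $(k,j)$.

\emph{Step 5: return to the exact laws.} On an extension of the probability space, let $W$ be a Brownian motion maximally coupled with $\hat W$, and let $\bar X$ be a Markovian cascade maximally coupled with $\check X$. Let $Y$ be the solution of \eqref{eq:sde} driven by $W$. The bounds of Step 4 hold for $\bar X-Y$ unless one of four events occurs.

Two of them are $\{\bar X\neq\check X\}$ and $\{W\notin\mathcal A\}$, whose probabilities tend to $0$. The third is that \eqref{eq:good} fails in some cell, which has probability at most $Cn(N\Delta)^{-2}\to0$. The fourth is $\{W\neq\hat W\}$. By \eqref{eq:entropy} and (H1), its probability is at most $\sqrt{1-e^{-C/\tau^2}}$.
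\end{proof}

Choosing $\tau$ so that $C\tau^r=x$ gives the upper bound of Theorem \ref{thm:profile}.

\section{Lower bounds for arbitrary couplings}\label{sec:lower}

\subsection{Coordinates of positive depth}

Fix $(k,j)$ with $r\geq1$, and let $l=k+1$ be the population that drives it. Choose $\psi\in C_c^\infty(0,1)$ with
\[
\int\psi=0,\qquad\int\psi^2=1,\qquad\beta:=\int\psi^3>0,
\]
for instance a narrow bump minus a wide one. On the grid \eqref{eq:grid}, for $0\leq i<n$, put
\[
\psi_i(t)=\psi\Big(\frac{t-t_i}\Delta\Big),\qquad\mu_i=f_l(U^{l,1}_{t_i}),\qquad m_i=N_l\mu_i\Delta .
\]
With the Hermite polynomial $H(z)=z^3-3z$, define
\[
\bar\zeta_i=\frac1{\sqrt{m_i}}\int\psi_i\,dZ^l,\qquad\bar Q=\frac1{\sqrt{6n}}\sum_{i<n}H(\bar\zeta_i).
\]
Define $\zeta_i$ and $Q$ in the same way from $S^l$. The drift of $\bar\zeta_i$ is of the same order as its skewness. The polynomial $H$ is chosen because it does not feel the drift to first order.

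\begin{lemma}[Skewness test]\label{lem:clt}
Grant assumption (A), fix $\tau>0$, and let
\[
\theta=\frac{\beta}{\sqrt{6Tp_l}}\int_0^Tf_l(U^{l,1}_t)^{-1/2}\,dt>0 .
\]
As $N\to\infty$, $Q$ converges in law to $\mathcal N(0,1)$ and $\bar Q$ converges in law to $\mathcal N(\theta/\tau,1)$. Both $n^{-1}\sum_i\zeta_i^4$ and $n^{-1}\sum_i\bar\zeta_i^4$ tend to $3$ in probability.
\end{lemma}

\begin{proof}
We treat both processes at once and drop the bars. Let $X$ be $\bar X$ or $Y$, with $\iota=1$ in the first case and $\iota=0$ in the second. Write $\E_i$ for the conditional expectation given the past of that process at time $t_i$. Put $\varepsilon=N^{-1/4}$, so that $m_i$ and $n$ are of order $\varepsilon^{-2}$. In this proof, $O(\cdot)$ is meant in every $L^p$, uniformly in $i$.

Let $\lambda_t=f_l(X^{l,1}_t)$. By Lemma \ref{lem:flow}, uniformly on $[t_i,t_{i+1}]$,
\begin{equation}\label{eq:two}
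\lambda_t=\mu_i+O(\varepsilon^2),\qquad\lambda_t=f_l\big(\varphi_{t-t_i}(X_{t_i})^{l,1}\big)+O(\varepsilon^3).
\end{equation}
Write $\zeta_i=a_i+M_i$, where $a_i=N_lm_i^{-1/2}\int\psi_i\lambda\,dt$. The variable $M_i$ is the terminal value of a martingale $M_i(t)$ that starts from $0$ at $t_i$. Its jumps are bounded by a multiple of $\varepsilon$, and its predictable bracket at time $t_{i+1}$ is
\[
v_i=\frac1{\mu_i\Delta}\int\psi_i^2\lambda\,dt=1+O(\varepsilon^2).
\]
In particular $M_i=O(1)$. Since $\int\psi=0$, the first part of \eqref{eq:two} gives $a_i=O(\varepsilon)$. The second part gives $a_i=a_i'+O(\varepsilon^2)$, where $a_i'$ is a function of $X_{t_i}$. Hence
\[
H(\zeta_i)=M_i^3-3M_i+3a'_i(M_i^2-1)+O(\varepsilon^2).
\]
We have $\E_iM_i=0$ and $\E_iM_i^2=\E_iv_i=1+O(\varepsilon^2)$. By It\^o's formula,
\[
\E_iM_i^3=3\E_i[M_i(v_i-1)]+\iota N_lm_i^{-3/2}\,\E_i\!\int\psi_i^3\lambda\,dt=\iota\beta m_i^{-1/2}+O(\varepsilon^2).
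\]
Therefore $\E_iH(\zeta_i)=\iota\beta m_i^{-1/2}+O(\varepsilon^2)$, and
\[
\frac1{\sqrt{6n}}\sum_i\E_iH(\zeta_i)=\frac{\iota\beta}{\sqrt{6TN_l}\,\Delta}\sum_i\frac{\Delta}{\sqrt{\mu_i}}+O(\varepsilon)\longrightarrow\frac{\iota\theta}\tau .
\]

For an integer $q\geq2$, It\^o's formula also gives
\[
\E_iM_i(t)^q=\binom q2\int_{t_i}^t\E_iM_i(s)^{q-2}\,\psi_i(s)^2\,\frac{ds}\Delta+O(\varepsilon).
\]
Without the error term, this is the recursion for Gaussian moments. By induction, $\E_i\zeta_i^q$ equals the $q$-th standard normal moment up to $O(\varepsilon)$. So the martingale differences $H(\zeta_i)-\E_iH(\zeta_i)$ have conditional variance $6+O(\varepsilon)$ and bounded fourth moments. The martingale central limit theorem gives the two limits in law. The last statement holds because the variables $\zeta_i^4-\E_i\zeta_i^4$ are orthogonal and bounded in $L^2$.
\end{proof}

The lower bound holds even for the time average of the error.

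\begin{prop}\label{prop:lower}
Grant assumption (A) and let $r\geq1$. There is $c>0$ such that, for every $x>0$ and every sequence of couplings,
\[
\liminf_{N\to\infty}\Prob\left(\Big(\frac1T\int_0^T|\bar X_t^{k,j}-Y^{k,j}_t|^2dt\Big)^{1/2}>xN^{-1-r/2}\right)\geq\sqrt{1-e^{-c\,x^{-2/r}}}.
\]
\end{prop}
\begin{proof}
Let $\Omega_N$ be the event in the statement. By \eqref{eq:deconv} and the Cauchy--Schwarz inequality, outside $\Omega_N$ and for $N$ large,
\[
\sum_i|\bar\zeta_i-\zeta_i|^2\leq CN\Delta^{-2r-2}\int_0^T|\bar X_t^{k,j}-Y^{k,j}_t|^2dt\leq Cx^2\tau^{-2r-2}.
\]
Suppose also that the two averages of fourth powers in Lemma \ref{lem:clt} are at most $4$, which has probability tending to $1$. Since $|H(a)-H(b)|\leq3|a-b|(1+a^2+b^2)$, the Cauchy--Schwarz inequality then gives
\[
|\bar Q-Q|\leq C_1x\,\tau^{-r-1},
\]
where $C_1$ depends neither on $x$ nor on $\tau$. Choose $\tau=(2C_1x/\theta)^{1/r}$, so that the right side equals $\theta/(2\tau)$. It follows that
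\[
\Prob(\Omega_N)\geq\Prob\Big(\bar Q>\frac{3\theta}{4\tau}\Big)-\Prob\Big(Q>\frac\theta{4\tau}\Big)-o(1)\longrightarrow2\Phi\Big(\frac\theta{4\tau}\Big)-1 .
\]
Finally, $(2\Phi(y)-1)^2\geq1-e^{-y^2/2}$, as one sees by comparing the Gaussian measures of a square and of its inscribed disc.
\end{proof}

\begin{remark}
Small Markovian corrections of the diffusion do not help. In \eqref{eq:sde}, replace $f_k(y^{k,1})$ by $b^k_N(y)$ in the drift and by $a^k_N(y)\geq0$ under the square root. Assume that these functions are Lipschitz uniformly in $N$, and uniformly within $O(N^{-1/2})$ of $f_k(y^{k,1})$. Then \eqref{eq:two} holds for both of them, with the modified functions and flow on the right side of its second part. The proofs of Lemma \ref{lem:clt} and Proposition \ref{prop:lower} apply without further change.
\end{remark}

\subsection{Coordinates that jump}

\begin{prop}\label{prop:log}
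Grant assumption (A). There is $c>0$ such that, for $k=1,2$ and every sequence of couplings, $\Prob(\Err_N^{k,\eta_k+1}>c\log N/N)\to1$.
\end{prop}
\begin{proof}
Write $S^{k+1}_t=\Lambda_t+B(\Lambda_t)$, where $B$ is a Brownian motion and $\Lambda_T\geq cN$. Let $L=\frac14\log N$, and cut $\lfloor cN/L\rfloor$ disjoint intervals of length $L$ from $[0,cN]$. On each of them, independently, the increment of $u+B_u$ is below $-L$ with probability $\Phi(-2\sqrt L)=N^{-1/2+o(1)}$. So, with probability tending to $1$, there are $s<t\leq T$ with $S^{k+1}_t-S^{k+1}_s\leq-L$.

Since $Z^{k+1}$ is non-decreasing, this forces $\sup_{t\leq T}|Z^{k+1}_t-S^{k+1}_t|\geq L/2$. By \eqref{eq:pdmp} and \eqref{eq:sde}, this supremum is at most $N(1+\nu_kT)\Err_N^{k,\eta_k+1}$.
\end{proof}

\section*{Conclusions}

On a fixed time interval and under assumption (A), the rate $\log N/N$ of \citet{CMT} is optimal for the full cascade, but only because of the two auxiliary variables that jump. The membrane potentials can be approximated at the rate $N^{-1-\eta_k/2}$ in probability and, jointly, at the rate $1/N$ in expectation. Neither rate can be improved. The memory order thus sets the pathwise accuracy of the diffusion approximation, although the spiking rates are only assumed to be Lipschitz.

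The constants in Theorem \ref{thm:profile} do not match, and we have not shown that $\pi^{k,j}_N(x)$ converges. Also, the construction ends with a maximal coupling of whole paths, so it does not provide a sequential simulation algorithm.

\appendix
\section{Proofs}

\subsection{Proof of Lemma \ref{lem:local}}\label{app:local}

In this subsection all constants are absolute. We start with two classical quantile estimates.

\begin{lemma}\label{lem:quantile}
Let $\xi\in\R$.

(a) Let $F$ be the distribution function of the binomial law with parameters $n\geq1$ and $1/2$, and let $\delta=2F^{-1}(\Phi(\xi))-n$. Then
\[
|\delta-\sqrt n\,\xi|\leq C\big(1+\min\{\xi^2,|\xi|^3/\sqrt n\}\big),\qquad|\delta|\leq C\sqrt n\,(1+|\xi|).
\]

(b) Let $F$ be the Poisson distribution function with mean $m\geq m_0$. If $|\xi|\leq m^{1/6}$, then $|F^{-1}(\Phi(\xi))-m-\sqrt m\,\xi-\xi^2/6|\leq C$.
\end{lemma}
\begin{proof}
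We use the inequalities of \citet{AD}, in the form proved by \citet{SZ}. The binomial distribution function with parameters $n$ and $p$ satisfies $\Phi(\rho(i))\leq F(i)\leq\Phi(\rho(i+1))$ for $1\leq i\leq n-2$, where
\[
\rho(y)=\sgn(y-np)\Big(2y\log\frac y{np}+2(n-y)\log\frac{n-y}{n-np}\Big)^{1/2}.
\]
Letting $n\to\infty$ with $np=m$ gives the same inequalities for the Poisson law, with $\rho(y)=\sgn(y-m)(2y\log(y/m)-2y+2m)^{1/2}$. In both cases they imply $|F^{-1}(\Phi(\xi))-\rho^{-1}(\xi)|\leq1$, provided that $\rho^{-1}(\xi)$ is at distance at least $3$ from the ends of the support.

In case (a), for $|\xi|\leq\sqrt n/2$, we have $\rho^{-1}(\xi)\in[n/4,3n/4]$, and Taylor's formula gives $2\rho^{-1}(\xi)-n=\sqrt n\,\xi+O(|\xi|^3/\sqrt n)$. This proves both bounds when $n$ is large and $|\xi|\leq\sqrt n/2$. In the remaining cases they follow from $|\delta|\leq n$. In case (b), Taylor's formula gives $\rho^{-1}(\xi)=m+\sqrt m\,\xi+\xi^2/6+O(|\xi|^3/\sqrt m)$.
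\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:local}]
\emph{Step 1: the dyadic construction.} Let $\ell_q=m2^{-q}$, and choose $J$ with $1\leq\ell_J<2$. Generation $q$ consists of the $2^q$ dyadic subintervals of $[0,m]$ of length $\ell_q$. The intervals of generation $J$ are called leaves. Take independent standard normal variables $\xi_*$ and $\xi_I$, one for each interval $I$ of generation $q<J$.

Let $n_{[0,m]}$ be the Poisson quantile of $\xi_*$, as in Lemma \ref{lem:quantile}(b). Given $n_I$, define $\delta_I$ from $n_I$ and $\xi_I$ as in Lemma \ref{lem:quantile}(a), with $\delta_I=0$ if $n_I=0$. Give the left and right halves of $I$ the counts $(n_I+\delta_I)/2$ and $(n_I-\delta_I)/2$. Finally, put $n_L$ independent uniform points in each leaf $L$. This defines a Poisson process $\Pi$.

Let $s_I$ be the tent function on $I$ with height $1/2$, and let $R''$ consist of independent Brownian bridges on the leaves. Then
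\[
\Pi_u=\frac um\,n_{[0,m]}+\sum_I\delta_Is_I(u)+R'_u,\qquad
B_u:=\frac u{\sqrt m}\,\xi_*+\sum_I\sqrt{|I|}\,\xi_Is_I(u)+R''_u,
\]
where $|R'|\leq n_L$ on the leaf $L$, and $B$ is a Brownian motion. For $I$ of generation $q$, put
\[
w_I=\sqrt{n_I}-\sqrt{\ell_q},\qquad e_I=\delta_I-\sqrt{n_I}\,\xi_I,
\]
so that $\delta_I-\sqrt{\ell_q}\,\xi_I=e_I+w_I\xi_I$. We have $|w_I|\leq|n_I-\ell_q|/\sqrt{\ell_q}$ and $|e_I|\leq C(1+\xi_I^2)$. Hence all moments of $w_I$ and $e_I$ are bounded.

Given the earlier generations, the variables $e_I+w_I\xi_I$ of generation $q$ are independent and symmetric. By Doob's inequality, their contribution to $\sup_u|\int_0^u(\Pi_v-v-B_v)\,dv|$ has $L^2$ norm at most $C\ell_q2^{q/2}=Cm2^{-q/2}$. The remainders $R'$ and $R''$ contribute at most $Cm$. So does the linear term, by Lemma \ref{lem:quantile}(b) and the Cauchy--Schwarz inequality on $\{|\xi_*|>m^{1/6}\}$. This proves (iii).

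\emph{Step 2: definition of $V$.} We modify the Gaussian coefficients in two ways. The first truncates large individual errors, and the second keeps their running sums small. Let $a_q=2^{3q/4}$ and $[y]_a=\sgn(y)(|y|-a)_+$. For $I$ of generation $q<J$, put
\[
u_I=[w_I\xi_I]_{a_q}\mathbf 1\{|w_I|\leq\sqrt{\ell_q}/2\},\qquad d_I=e_I+w_I\xi_I-u_I .
\]
Note that $|d_I|\leq C(1+\xi_I^2+w_I^2)$. List generation $q$ from left to right as $I_1,\dots,I_{2^q}$. Set
\[
\Sigma_i=d_{I_1}+\dots+d_{I_i},\qquad g_{I_i}=[\Sigma_{i-1}]_{a_q}-[\Sigma_{i-2}]_{a_q},
\]
with $\Sigma_0=\Sigma_{-1}=0$. Then $g_{I_1}=0$, and
\begin{equation}\label{eq:running}
|g_{I_i}|\leq|d_{I_{i-1}}|,\qquad\Big|\sum_{i'\leq i}(d_{I_{i'}}-g_{I_{i'}})\Big|=\big|\Sigma_i-[\Sigma_{i-1}]_{a_q}\big|\leq a_q+|d_{I_i}| .
\end{equation}
Define $V$ by the same formula as $B$, with $\xi_*$ and $\xi_I$ replaced by
\[
\hat\xi_*=\xi_*+\frac{\min\{\xi_*^2,m\}}{6\sqrt m},\qquad\hat\xi_I=\xi_I+\frac{u_I+g_I}{\sqrt{\ell_q}} .
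\]
The error becomes
\begin{equation}\label{eq:D}
D_u=\frac um\,D_m+\sum_I(d_I-g_I)s_I(u)+R'_u-R''_u .
\end{equation}

\emph{Step 3: entropy.} Let $\xi$ be standard normal and let $\vartheta$ be a Lipschitz function with $|\vartheta'|\leq1/2$. A change of variables and Gaussian integration by parts give
\[
\Ent\big(\xi+\vartheta(\xi)\,|\,\mathcal N(0,1)\big)=\E\big[\tfrac12\vartheta^2+\vartheta'-\log(1+\vartheta')\big](\xi)\leq\E\big[\vartheta(\xi)^2+\vartheta'(\xi)^2\big].
\]
Order the variables with $\xi_*$ first, then by generation, and from left to right within a generation. Given the preceding variables, each $\hat\xi$ has the form above. By (H2),
\[
\Ent(V\,|\,\Wi)\leq\frac Cm+\sum_{q<J}\frac C{\ell_q}\sum_{|I|=\ell_q}\E\Big[w_I^2(1+\xi_I^2)\mathbf 1\{|w_I\xi_I|>a_q\}+g_I^2\Big].
\]
By Markov's inequality, the first term in the bracket has expectation at most $Ca_q^{-4}=C2^{-3q}$.

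Given the earlier generations, the $d_I$ of generation $q$ are independent and symmetric. Burkholder's inequality gives $\|\max_i|\Sigma_i|\|_{L^{24}}\leq C2^{q/2}$, so $\Prob(\max_i|\Sigma_i|>a_q)\leq C2^{-6q}$. Outside this event all the $g_I$ of generation $q$ vanish. By \eqref{eq:running} and the Cauchy--Schwarz inequality, $\E g_I^2\leq C2^{-3q}$. Generation $q$ therefore contributes at most $C(2^q/m)\,2^q\,2^{-3q}=C2^{-q}/m$. This proves (i).

\emph{Step 4: the pathwise bounds.} For a leaf $L$, let $\mathcal B(L)$ consist of the strict ancestors of $L$ and of their left neighbours in the same generation. This family has at most two members in each generation, and it contains the parents of its members. Let $b_L=\sup_L|R''|$. By Chernoff bounds and a union bound over the at most $m$ leaves, with probability at least $1-Cm^{-2}$,
\[
\max_L\Big(\xi_*^2+\sum_{I\in\mathcal B(L)}(1+\xi_I^2)\Big)\leq C\log m,\qquad\max_Lb_L\leq\log m,\qquad\sum_Lb_L\leq Cm .
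\]
We work on this event. Lemma \ref{lem:quantile}(b) gives $|D_m|\leq C$, which is the first bound of \eqref{eq:good}. It also gives $|w_{[0,m]}|\leq C\sqrt{\log m}$.

If $I'$ is a half of $I$ and $n_I\geq1$, then $|\sqrt{n_{I'}}-\sqrt{n_I/2}|\leq|\delta_I|/\sqrt{2n_I}$. By Lemma \ref{lem:quantile}(a),
\[
|w_{I'}|\leq|w_I|/\sqrt2+C(1+|\xi_I|),
\]
and this also holds when $n_I=0$. Apply this recursion to the largest $|w_I|$ in each generation of $\mathcal B(L)$. Young's convolution inequality gives $w_L^2+\sum_{I\in\mathcal B(L)}w_I^2\leq C\log m$. Consequently,
\[
n_L\leq C\log m,\qquad\sum_{I\in\mathcal B(L)}|d_I|\leq C\log m .
\]
With \eqref{eq:D} and the first part of \eqref{eq:running}, this gives $\sup_u|D_u|\leq C\log m$.

It remains to bound the integral of $D$. We claim that $|d_I|\leq Ca_q$ for every $I$ of generation $q$. If $2^q\geq\sqrt m$, this follows from $|d_I|\leq C\log m$. Otherwise $\ell_q>\sqrt m$, so $|w_I|\leq\sqrt{\ell_q}/2$ and $n_I\geq\sqrt m/4$ when $m_0$ is large. Then $|w_I\xi_I-u_I|\leq a_q$, and $|e_I|\leq C$ by the cubic bound in Lemma \ref{lem:quantile}(a). The claim follows.

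Since $\int s_I=\ell_q/4$, the contribution of generation $q$ to $\int_0^uD_v\,dv$ is $\ell_q/4$ times a convex combination of two consecutive partial sums in \eqref{eq:running}. It is thus at most $C\ell_qa_q=Cm2^{-q/4}$, which is summable in $q$. The linear term of \eqref{eq:D} contributes at most $Cm$. The remainders contribute at most $2(n_{[0,m]}+\sum_Lb_L)\leq Cm$. This proves (ii).
\end{proof}

\subsection{Proof of Theorem \ref{thm:rate}(i)}\label{app:tight}

Let $\mu$ and $\mu'$ be the laws of $\bar X$ and $Y$ on the Skorokhod space of $[0,T]$. Consider the lower semicontinuous metric
\[
d(z,z')=\max_{k,j}\epsilon_{N,r}^{-1}\sup_{t\leq T}|z^{k,j}_t-z'^{\,k,j}_t|,
\]
and let $\pi_N(x)$ be the infimum of $\Prob(d>x)$ over all couplings. By Proposition \ref{prop:upper}, $\limsup_N\pi_N(x)\to0$ as $x\to\infty$.

For two finite measures $\alpha,\alpha'$ of equal mass, consider the optimal transport cost for the metric $\min\{d/y,1\}$. By the Kantorovich--Rubinstein theorem \citep[Theorem 1.14]{Villani}, it is the supremum of $\int g\,d(\alpha-\alpha')$ over the measurable functions $g$ that are $1$-Lipschitz for this metric. It is therefore a seminorm $K_y(\alpha-\alpha')$ of the difference. Clearly $K_y(\mu-\mu')\leq\pi_N(\sqrt y)+y^{-1/2}$. Choose $0=y_0<y_1<\cdots$, independent of $N$, such that
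\[
\limsup_N\pi_N(\sqrt{y_q})+y_q^{-1/2}+y_{q-1}/y_q\leq1/q\qquad\text{for all }q\geq1 .
\]

For each $N$ we build measures $0=\Gamma_0\leq\Gamma_1\leq\cdots$ on pairs of paths. The marginals of $\Gamma_q$ will be dominated by $\mu$ and $\mu'$, and $\Gamma_q$ will be carried by $\{d\leq y_q\}$. Suppose that $\Gamma_{q-1}$ has marginals $\alpha$ and $\alpha'$. Take an optimal plan between $\mu-\alpha$ and $\mu'-\alpha'$ for $K_{y_q}$. Its cost is at most
\[
K_{y_q}(\mu-\mu')+K_{y_q}(\alpha-\alpha')\leq\pi_N(\sqrt{y_q})+y_q^{-1/2}+y_{q-1}/y_q .
\]
Add its restriction to $\{d\leq y_q\}$ to $\Gamma_{q-1}$, and call the sum $\Gamma_q$. The mass missing from $\Gamma_q$ is at most this cost.

Finally, complete $\lim_q\Gamma_q$ in any way to a coupling of $\mu$ and $\mu'$. These couplings satisfy $\limsup_N\Prob(d>y_q)\leq1/q$ for every $q$, which proves tightness. \qed

\subsection{Proof of Theorem \ref{thm:mean}}\label{app:mean}

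\emph{(i)} We follow the time-change argument of \citet{Kurtz} and \citet{CMT}, but estimate time integrals instead of suprema. By Knight's theorem,
\[
S^k_t=\Lambda^k_t+B^k(\Lambda^k_t),\qquad\Lambda^k_t=N_k\int_0^tf_k(Y^{k,1}_s)\,ds,
\]
where $B^1$ and $B^2$ are independent Brownian motions. Let $m=NTf_{\max}$. Using independent extra randomness, attach to each $B^k$ a Poisson process $\Pi^k$ on $[0,m]$ as in Lemma \ref{lem:local}(iii). The processes $\Pi^1$ and $\Pi^2$ are independent. Hence the equations
\[
Z^k_t=\Pi^k(\bar\Lambda^k_t),\qquad\bar\Lambda^k_t=N_k\int_0^tf_k(\bar X_s^{k,1})\,ds,
\]
together with \eqref{eq:pdmp}, define a Markovian cascade. Put
\begin{gather*}
G(t)=N\max_{k,\ j\leq\eta_k}\sup_{s\leq t}|\bar X^{k,j}_s-Y^{k,j}_s|,\qquad D^k_u=\Pi^k_u-u-B^k_u,\qquad I^k_u=\int_0^uD^k_v\,dv,\\
\omega^k(u)=\sup_{v\geq0}\big(|B^k_v-B^k_u|-|v-u|\big).
\end{gather*}
Since $|\bar\Lambda^k_s-\Lambda^k_s|\leq CG(s)$, we have
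\[
|Z^k_s-S^k_s-D^k(\bar\Lambda^k_s)|\leq CG(s)+\omega^k(\Lambda^k_s).
\]
For each $u$, $\Prob(\omega^k(u)>y)\leq4e^{-2y}$. Therefore
\[
\E\int_0^T\omega^k(\Lambda^k_s)\,ds\leq\frac1{N_kf_{\min}}\int_0^m\E\,\omega^k(u)\,du\leq C .
\]
Let $h$ be one of the kernels $h_{k-1,r}$ with $r\geq1$. The path $\bar X^{k,1}$ has Lipschitz constant at most $C\sup_{t\leq T}|\bar X_t|$. Integration by parts gives
\begin{align*}
\Big|\int_0^th'(t-s)D^k(\bar\Lambda^k_s)\,ds\Big|&=\Big|\int_0^t\frac{h'(t-s)}{N_kf_k(\bar X^{k,1}_s)}\,d[I^k(\bar\Lambda^k_s)]\Big|\\
&\leq\frac CN\sup_{u\leq m}|I^k_u|\Big(1+\sup_{t\leq T}|\bar X_t|\Big).
\end{align*}
The right side has bounded expectation, by Lemma \ref{lem:flow}, Lemma \ref{lem:local}(iii) and the Cauchy--Schwarz inequality.

For $r\geq1$, the integral in \eqref{eq:conv} equals $\int_0^th'_{k,r}(t-s)(Z^{k+1}_s-S^{k+1}_s)\,ds$. The estimates above thus give $G(t)\leq\Xi+C\int_0^tG(s)\,ds$ with $\E\,\Xi\leq C$. Gr\"onwall's lemma yields $\E\,G(T)\leq C$.

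\medskip
\emph{(ii)} Fix a non-negative, non-zero $\psi\in C_c^\infty(0,T)$, and put
\[
\bar\zeta=\frac1{\sqrt{N_1}}\int\psi(t)\big(dZ^1_t-N_1f_1(\bar X_t^{1,1})\,dt\big),\qquad\bar v=\int\psi(t)^2f_1(\bar X^{1,1}_t)\,dt .
\]
Define $\zeta$ and $v$ in the same way from $S^1$ and $Y$. Two bounded exponential martingales give $\E e^{\mathrm i\zeta+v/2}=1$ and
\[
\E\exp\Big(\mathrm i\bar\zeta-N_1\int\Big(e^{\mathrm i\psi/\sqrt{N_1}}-1-\frac{\mathrm i\psi}{\sqrt{N_1}}\Big)f_1(\bar X^{1,1}_t)\,dt\Big)=1 .
\]
The last exponent equals
\[
\mathrm i\bar\zeta+\frac{\bar v}2+\frac{\mathrm i}{6\sqrt{N_1}}\int\psi^3f_1(\bar X^{1,1}_t)\,dt+O(1/N).
\]
By Lemma \ref{lem:flow}, the integral is within $O(N^{-1/2})$ of $\beta=\int\psi^3f_1(U^{1,1}_t)\,dt>0$ in $L^1$. Hence
\[
\E e^{\mathrm i\bar\zeta+\bar v/2}=e^{-\mathrm i\beta/(6\sqrt{N_1})}+O(1/N).
\]
Now take any coupling and let $\Err=\max\{\Err_N^{1,1},\Err_N^{2,1}\}$. By \eqref{eq:deconv} for the coordinate $(2,1)$ and the Lipschitz property of $f_1$, we have $|\bar\zeta-\zeta|+|\bar v-v|\leq C\sqrt N\,\Err$. Since $v$ and $\bar v$ are bounded, for $N$ large,
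\[
\frac c{\sqrt N}\leq\big|\E e^{\mathrm i\bar\zeta+\bar v/2}-\E e^{\mathrm i\zeta+v/2}\big|\leq C\sqrt N\,\E\,\Err .
\]
This proves (ii). \qed

\end{document}
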